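# Generalized Cross-Validation for Structured Data with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cross-validation estimates the risk of ridge regression for independent samples with unknown feature covariance. Its modification for right-rotationally invariant designs tolerates dependent samples, but requires isotropic features. We treat both difficulties together. The design is $Z\Sigma^{1/2}$, where $Z$ is right-rotationally invariant and neither $\Sigma$ nor the spectrum of $Z$ is known. We assume that $p$ is proportional to $n$, that $\Sigma$ is bounded, and that the noise is independent with four moments. In this model, no statistic of the training data estimates the risk consistently. Given the noise variance, however, one unlabeled test row suffices. We estimate the risk at the optimal rate $n^{-1/2}$, for every direction of the signal and uniformly over a range of penalties. This range reaches the minimum norm interpolator when $\Sigma$ and $ZZ^\top$ are bounded below. If the noise variance is unknown, $\Sigma$ is well conditioned and the spectrum of $ZZ^\top$ is not flat, any unlabeled sample of diverging effective size gives uniform consistency. For $p\ge n$, a bounded sample does not.

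## 0 Introduction

To tune a ridge penalty, one needs an estimate of the out-of-sample risk. Generalized cross-validation (GCV) obtains one by rescaling the training error, but the rescaling is generally wrong when the samples are dependent. Luo [Luo24, Theorem 4.1 and Section 4.3] computed the limit of GCV for right-rotationally invariant designs and gave a consistent replacement. Such designs allow strong dependence between rows. They also force the features to be isotropic, so the signal cannot align with a population covariance.

We remove this restriction by studying $X=Z\Sigma^{1/2}$, with $Z$ right-rotationally invariant and $\Sigma$ unknown. The spectrum of $X$ now mixes two unknown spectra, and the training data cannot separate them. A small amount of *unlabeled* test data can. We assume throughout that $p\asymp n$, that $\Sigma$ and the signal strength are bounded, that the spectrum of $Z$ has a nondegenerate bulk, and that the noise has four moments. Section 2.1 gives the precise conditions, including the allowed penalties. We prove the following.

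1. **Without test rows, consistent risk estimation is impossible**, even if the noise variance $\sigma^2$ is known (Theorem 2.1).
2. **With one unlabeled row, the rate $n^{-1/2}$ is attainable and optimal** if $\sigma^2$ is known (Theorems 4.1 and 2.1). The same rate holds for unknown $\sigma^2$ if the model is well specified and $p/n$ stays below 1.
3. **For unknown $\sigma^2$, any unlabeled sample of diverging effective size $m$ suffices**, provided that $\Sigma$ is well conditioned and the spectrum of $ZZ^\top$ is not flat (Theorem 4.2). The error is polynomially small in $m$, and of order $m^{-1/2}$ when the limiting spectrum avoids an explicit exceptional family. For $p\ge n$, uniform consistency requires the number of rows to diverge (Theorem 2.1).

Section 1 reviews earlier work, and Section 2 gives the model and the lower bounds. Section 3 derives the risk and the limit of GCV. Section 4 constructs the estimators.

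## 1 The i.i.d. and isotropic theories

For independent rows, GCV is uniformly consistent without knowledge of the covariance [Has+22; Pat+21]; see [SD26] for a quantitative version. For right-rotationally invariant designs, the estimator of [Luo24] was developed into ROTI-GCV in [LLS24], building on [LS23]. That paper allows finitely many aligned or coupled eigenvectors and uses test covariates to handle them. It does not allow a general covariance.

The closest work with both kinds of correlation is [AZP24]. It treats matrix Gaussian designs and gives a corrected GCV when the noise has the same correlation across samples as the features. The correction depends on the spectrum of that correlation. Risk asymptotics for other dependent designs appear in [MH24; LT26].

Several of our tools have precedents. Asymptotic one- and two-resolvent equivalents for free products appear in [PL24; Ata+25], and Lemma 3.4 is a finite-sample version of such statements. We prove it by the Schwinger–Dyson method, as in [Kar15; Tar20]. Unlabeled data were used to correct the training error for independent samples in [CVB02; SS02]. Polynomial approximation was used to estimate $\sigma^2$ under unknown covariance, again for independent samples, in [KV18]. The contributions here are the one-row estimator, the identification of $\sigma^2$ when both spectra are unknown, and the lower bounds.

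## 2 When the isotropic theory fails

### 2.1 Preliminaries

A random matrix $Z$ with $p$ columns is *right-rotationally invariant* if $ZO\overset d=Z$ for every orthogonal $O$. We observe
$$X=Z\Sigma^{1/2}\in\mathbb R^{n\times p},\qquad y=Z\theta+\epsilon,\qquad X_{\sf new}=Z_{\sf new}\Sigma^{1/2}\in\mathbb R^{n'\times p}.$$
Here $Z$ and $Z_{\sf new}$ are right-rotationally invariant, possibly with different laws, and $Z,Z_{\sf new},\epsilon$ are independent. The matrix $\Sigma\succeq0$ and the vector $\theta$ are fixed and unknown. The linear model $y=X\beta+\epsilon$ is the case $\theta=\Sigma^{1/2}\beta$.

We condition on $S=ZZ^\top$ and on $Z_{\sf new}Z_{\sf new}^\top$, which preserves invariance. Put
$$W=\frac n{n'}Z_{\sf new}^\top Z_{\sf new},\qquad \hat\Sigma=\frac n{n'}X_{\sf new}^\top X_{\sf new},\qquad m=\frac{(\operatorname{Tr}W)^2}{\operatorname{Tr}W^2}.$$
The number $m\in[1,\min(n',p)]$ is the effective size of the test sample. A scalar can be moved between $\Sigma$ and $(Z,Z_{\sf new},\theta)$ without changing the data. We use it to normalize $\operatorname{Tr}W=p$, so that $\mathbb EW=I$.

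Write $\gamma=p/n$. We use the normalized trace $\langle M\rangle=\operatorname{Tr}M/n$, the inner product $u\cdot v=u^\top v/n$, and $|u|^2=u\cdot u$. Let
$$K=XX^\top,\qquad G=(K+\lambda)^{-1},\qquad \Pi=I-X^\top GX,\qquad \hat\beta_\lambda=X^\top Gy.$$
For $\lambda>0$ we have $\Pi=\lambda(X^\top X+\lambda)^{-1}$. The risk, conditional on the training data, is
$$R(\lambda)=\frac1{n'}\mathbb E\big[\|Z_{\sf new}\theta-X_{\sf new}\hat\beta_\lambda\|^2\mid X,y\big]=|\theta-\Sigma^{1/2}\hat\beta_\lambda|^2 .$$
Thus $R$ is also conditional on the scale of the test design. Averaging over that scale multiplies $R$ by a factor free of $\lambda$. For independent Gaussian test rows the factor is $1+O_P(n^{-1/2})$.

Fix constants $C_0\ge2$ and $q\ge2$, and an interval $\Lambda=[\lambda_-,\lambda_+]\subseteq[0,\infty]$. Values at $\lambda=\infty$ are limits.

- **(A1)** $1/C_0\le\gamma\le C_0$, $\|\Sigma\|\le C_0$, $\operatorname{Tr}\Sigma\ge p/C_0$ and $|\theta|^2\le C_0$. At least $n/C_0$ eigenvalues of $S$ lie in $[1/C_0,C_0]$.
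- **(A2)** The $\epsilon_i$ are independent, with mean $0$, variance $\sigma^2$ and $\mathbb E|\epsilon_i|^{2q}\le C_0$.
- **(A3)** Both of the following hold.
  - Either $\lambda_-\ge1/C_0$, or $\Sigma\succeq I/C_0$ and $S\succeq I/C_0$.
  - Either $\|S\|\le C_0$, or $\Sigma\succeq I/C_0$ and $\lambda_+\le C_0$.

To estimate $\sigma^2$ at every aspect ratio we add one more condition.

- **(A4)** $\Sigma\succeq I/C_0$, and the eigenvalues of $(I+S)^{-1}$ have empirical variance at least $1/C_0$.

Some condition against a flat spectrum is needed. If $S=I$, $\Sigma=I$, and $\theta$ and $\epsilon$ are isotropic Gaussian vectors, the data depend only on the sum of their variances.

Constants $c,C>0$ depend only on $(C_0,q)$ unless stated otherwise.

### 2.2 Lower bounds

**Theorem 2.1.** *Suppose $1/C_1\le\gamma\le C_1$, and let $C_0$ be large enough in terms of $(C_1,q)$. Let $\mathcal M$ be the set of models with Gaussian noise that satisfy (A1), (A2), (A4) and $\|S\|\le C_0$. For all large $n$ and every estimator $\hat R$, the following hold.*

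*(a) If $\hat R$ uses only $(X,y)$, then $\mathbb P(|\hat R-R(1)|\ge c)\ge1/3$ for some model in $\mathcal M$ with $\sigma=1$ and $\operatorname{Tr}\Sigma=p$.*

*(b) If $\hat R$ uses $(X,y,X_{\sf new})$, with any $n'$, then $\mathbb P(|\hat R-R(1)|\ge c/\sqrt n)\ge1/3$ for some model in $\mathcal M$ with $\sigma=1$ and $\Sigma=I$.*

*(c) If $\hat R$ uses $(X,y,X_{\sf new})$, with $p\ge n$ and $n'\le cn$, and if $\lambda\in[\sqrt{n'}/c,\infty]$, then $\mathbb P(|\hat R-R(\lambda)|\ge c/\sqrt{n'})\ge c$ for some model in $\mathcal M$.*

The proof is in Appendix A. Part (a) applies to GCV, leave-one-out cross-validation and every other function of the training data.

## 3 Ridge regression beyond isotropy

### 3.1 Some notation

Assume (A1)–(A3) in this section. For random functions on $\Lambda$, write $f\simeq g$ if
$$\mathbb P\Big(\sup_{\lambda\in\Lambda}|f(\lambda)-g(\lambda)|>\eta\Big)\le C(\eta\sqrt n)^{-q}\qquad\text{for all }0<\eta\le1 .$$
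An undefined expression counts as an infinite error. Write $f\simeq_m g$ for the same bound with $m$ in place of $n$. Since $m\le C_0n$, the first relation implies the second.

Suppose several quantities are $\simeq$ bounded deterministic functions. Then $\simeq$ is preserved by any map that is Lipschitz near those functions. This covers sums, products, and division by a quantity whose approximation is at least $c$. The same holds for $\simeq_m$. The bounds are trivial for bounded $n$, so we take $n$ large.

By invariance and conditioning, we may take $Z=Z_0O$, with $Z_0$ fixed and $O$ Haar distributed on $SO(p)$. Put
$$s=\frac1{1+\lambda},\quad \tilde G=(sK+(1-s)I)^{-1},\quad F=\tilde GZ,\quad \tilde B=Z^\top F,\quad B=s\tilde B,\quad E=I-\Sigma B .$$
Then $G=s\tilde G$, $E\Sigma^{1/2}=\Sigma^{1/2}\Pi$, and $\Sigma E^\top=E\Sigma\succeq0$.

We first record that
$$\|\tilde G\|,\ \|\tilde B\|,\ \|F\|\le C,\qquad \mathbb E\langle K\tilde G\rangle,\ \mathbb E\langle K\tilde G^2\rangle,\ \langle\tilde G\rangle\ge c. \tag{3.1}$$
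The first part of (A3) bounds $\tilde G$. This bounds $\tilde B$ if $\|S\|\le C_0$. Otherwise use $\Sigma^{1/2}\tilde B\Sigma^{1/2}\preceq(1+\lambda)I$ and the second part of (A3). Next, $\|F\|^2\le\|\tilde G\|\|\tilde B\|$.

For the lower bounds, if $\|S\|\le C_0$ then $\tilde G\succeq cI$ and $\mathbb E\operatorname{Tr}K=\operatorname{Tr}S\operatorname{Tr}\Sigma/p\ge cn$. Otherwise $S/C_0\preceq K\preceq C_0S$, so at least $n/C_0$ eigenvalues of $K$ lie in $[C_0^{-2},C_0^2]$.

For antisymmetric $A$, let $\partial_A$ denote differentiation at $t=0$ along $Z\mapsto Ze^{tA}$. With $[A,\Sigma]=A\Sigma-\Sigma A$ and $H_A=AE+\Sigma AB$, direct calculation gives
$$\begin{gathered}\partial_A\tilde G=-sF[A,\Sigma]F^\top,\qquad \partial_AF=FH_A,\\ \partial_A\tilde B=\tilde BAE-E^\top A\tilde B,\qquad \partial_AE=-AE+EH_A .\end{gathered}\tag{3.2}$$

### 3.2 Useful results

We use three standard estimates, where $\|\cdot\|_q$ is the $L^q$ norm.

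**Lemma 3.1.**

*(a) If $\varphi$ is $L$-Lipschitz on $SO(p)$ for the Frobenius metric, then $\|\varphi(O)-\mathbb E\varphi(O)\|_q\le CL/\sqrt p$* [Mec19, Theorem 5.17].

*(b) If $b$ is uniform on the unit sphere of $\mathbb R^p$, then $\|b^\top Mb-\operatorname{Tr}M/p\|_q\le C\|M\|_F/p$* [Ada15; Luo24, Lemma 3.2].

*(c) Under (A2), $\|\epsilon^\top M\epsilon-\sigma^2\operatorname{Tr}M\|_q\le C\|M\|_F$* [BS10, Lemma B.26]*, and $\|\epsilon^\top v\|_q\le C\|v\|$ by Rosenthal's inequality.*

Call a matrix a *word* if it is a sum of boundedly many products of boundedly many factors of two kinds. The first kind is $s,\tilde G,F,F^\top$ or $\tilde B$, evaluated at $\lambda$ or at a fixed point of $\Lambda$. The second is a deterministic matrix of bounded norm that does not depend on $\lambda$.

**Lemma 3.2.** *For every word $M$ of the appropriate shape,*
$$\theta\cdot M\theta\simeq\theta\cdot(\mathbb EM)\theta,\qquad \epsilon\cdot M\theta\simeq0,\qquad \epsilon\cdot M\epsilon\simeq\sigma^2\langle M\rangle,\qquad \langle WM\rangle\simeq\langle M\rangle\simeq\mathbb E\langle M\rangle .$$
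*The supremum of each difference has $L^q$ norm at most $Cn^{-1/2}$. If $u,u'\in\mathbb R^p$ have the form $M\theta+M'\epsilon$ for words $M,M'$, then $u\cdot Wu'\simeq_m u\cdot u'$.*

*Proof.* Fix $\lambda$. By (3.1) and (3.2), $\|M\|\le C$ and $\|\partial_AM\|\le C\|A\|$. So $\theta\cdot M\theta$ and $\langle M\rangle$ are $C$-Lipschitz in $O$, and Lemma 3.1(a) applies. The terms with $\epsilon$ follow from Lemma 3.1(c), conditionally on $Z$.

Write $W=p\sum_j\omega_jo_jo_j^\top$, where the fixed weights $\omega_j\ge0$ sum to one and each $o_j$ is uniform on the sphere. Then
$$\langle WM\rangle-\langle M\rangle=\gamma\sum_j\omega_j\big(o_j^\top Mo_j-\operatorname{Tr}M/p\big).$$
Lemma 3.1(b) and Minkowski's inequality bound this by $Cn^{-1/2}$ in $L^q$. No lower bound on $n'$ is used.

Conditionally on the training data, Lemma 3.1(b) also gives
$$\|u\cdot(W-I)u\|_q\le C|u|^2\|W\|_F/p=C|u|^2/\sqrt m .$$
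Polarize, and use $|u|\le C(1+|\epsilon|)$ with (A2).

For uniformity, note that $\partial_s\tilde G=\tilde G^2-F\Sigma F^\top$. Hence the $s$-derivative of a word is a word. Each difference $\varphi(s)$ above, and its derivative, therefore obeys the pointwise $L^q$ bound. Conclude from $\sup|\varphi|\le|\varphi(s_0)|+\int|\varphi'(s)|\,ds$, since $s$ ranges over a subinterval of $[0,1]$. □

**Lemma 3.3 (Schwinger–Dyson identity).** *Let $\Phi$ be a smooth $p\times p$ matrix function of $O$. Suppose $\partial_A\Phi=\sum_jM_jAM_j'$ for all antisymmetric $A$, where $M_j,M_j'$ do not depend on $A$. Then*
$$\mathbb E\sum_jM_j\langle M_j'\rangle=\frac1n\,\mathbb E\sum_jM_jM_j'^\top .$$

*Proof.* Invariance gives $\mathbb E\,\partial_A\Phi=0$. Take $A=e_ie_l^\top-e_le_i^\top$, read off the $(a,l)$ entry, and sum over $l$. The term $MAM'$ contributes $M_{ai}\operatorname{Tr}M'-(MM'^\top)_{ai}$. □

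**Lemma 3.4.** *Let $\bar f=\mathbb E\langle K\tilde G\rangle$, $k=\mathbb E\langle E\Sigma\rangle/\bar f$ and $D=(kI+s\Sigma)^{-1}$. Then $cI\preceq D\preceq CI$. Uniformly on $\Lambda$, up to errors $O(n^{-1/2})$ in operator norm,*
$$\mathbb E\tilde B=D,\qquad \mathbb EE=kD,\qquad \mathbb EU=\alpha_UD^2\quad\text{for }U\in\{E^\top E,\ F^\top F\},$$
*where the $\alpha_U$ are bounded scalars.*

*Proof.* For words $M,M'$, Lemma 3.2 gives $\mathbb E[M\langle M'\rangle]=\mathbb EM\,\mathbb E\langle M'\rangle+O(n^{-1/2})$. We use this factorization below.

Apply Lemma 3.3 to $\Phi=\tilde B\Sigma$. By (3.2),
$$\mathbb E\big[\tilde B\langle E\Sigma\rangle-E^\top\langle\tilde B\Sigma\rangle\big]=O(1/n).$$
Since $\langle\tilde B\Sigma\rangle=\langle K\tilde G\rangle$ and $E^\top=I-s\tilde B\Sigma$, this becomes
$$(\mathbb E\tilde B)(kI+s\Sigma)=I+O(n^{-1/2}).$$
As $\|\mathbb E\tilde B\|\le C$, the matrix $kI+s\Sigma$ has a bounded inverse for large $n$. Also $0\le k\le C$. This gives the bounds on $D$ and the first two formulas.

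By (3.2), both choices of $U$ satisfy the same equation, $\partial_AU=UH_A+H_A^\top U$. Hence
$$\partial_A(U\Sigma)=UA(E\Sigma)+U\Sigma A(B\Sigma)-E^\top A(U\Sigma)-BA(\Sigma U\Sigma).$$
Lemma 3.3 and the first two formulas give
$$\bar f\,(\mathbb EU)D^{-1}=\big(k\,\mathbb E\langle U\Sigma\rangle+s\,\mathbb E\langle\Sigma U\Sigma\rangle\big)D+O(n^{-1/2}).$$
Multiply on the right by $D/\bar f$. □

### 3.3 Risk on an independent population

The usual criterion is $\mathsf{GCV}(\lambda)=|Gy|^2/\langle G\rangle^2$. Define
$$\kappa_\lambda=\frac{\langle\Sigma\Pi\rangle}{\langle KG\rangle},\qquad \tau_\lambda=\frac{\theta\cdot(\Sigma+\kappa_\lambda)^{-2}\theta}{\langle\Sigma(\Sigma+\kappa_\lambda)^{-2}\rangle}.$$

**Theorem 3.1.** *Under (A1)–(A3),*
$$R(\lambda)\simeq\tau_\lambda\langle\Sigma\Pi^2\rangle+\sigma^2\langle\Sigma X^\top G^2X\rangle,\qquad \mathsf{GCV}(\lambda)\simeq\frac{\tau_\lambda\langle KG^2\rangle+\sigma^2\langle G^2\rangle}{\langle G\rangle^2}.$$

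*Proof.* Let $\bar\tau=\theta\cdot D^2\theta/\langle\Sigma D^2\rangle$, which is bounded. Lemma 3.2 gives $s\kappa_\lambda=\langle E\Sigma\rangle/\langle K\tilde G\rangle\simeq k$, so $\tau_\lambda\simeq\bar\tau$.

For both choices of $U$, Lemmas 3.2 and 3.4 give
$$\theta\cdot U\theta\simeq\alpha_U\,\theta\cdot D^2\theta=\bar\tau\,\alpha_U\langle\Sigma D^2\rangle\simeq\bar\tau\langle U\Sigma\rangle .$$
Here $\langle E^\top E\Sigma\rangle=\langle\Sigma\Pi^2\rangle$ and $\langle F^\top F\Sigma\rangle=\langle K\tilde G^2\rangle$. Moreover,
$$\theta-\Sigma^{1/2}\hat\beta_\lambda=E\theta-s\Sigma F^\top\epsilon,\qquad \tilde Gy=F\theta+\tilde G\epsilon .$$
Expand both squared norms and apply Lemma 3.2 to the noise terms. This gives the formula for $R$, and
$$|\tilde Gy|^2\simeq\bar\tau\langle K\tilde G^2\rangle+\sigma^2\langle\tilde G^2\rangle. \tag{3.3}$$
Divide by $\langle\tilde G\rangle^2\ge c$ to finish. □

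**Comparison to the isotropic setting.** If $\Sigma=I$, then $\tau_\lambda=|\theta|^2/\gamma$, and the second formula is that of [Luo24, Theorem 4.1]. Under the bulk condition in (A1), Theorem 3.1 strengthens that result even in this case.

- It has a rate, is uniform in $\lambda$, and needs only four noise moments. For $q>2$, Borel–Cantelli gives almost sure convergence.
- It allows $\lambda=0$ when $S$ is bounded below.
- For bounded $\lambda$, it needs no bound on $\|Z\|$. The equicorrelated and multivariate $t$ examples of [Luo24] have unbounded norm.

## 4 Generalized cross-validation

### 4.1 A modified GCV

In Theorem 3.1, the signal enters both formulas through the single number $\tau_\lambda$. It can therefore be read off from the training error at the same $\lambda$. The remaining unknowns are $\sigma^2$ and two traces that are linear in $\Sigma$. For a candidate noise variance $v$, define
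$$\hat R(\lambda;v)=\frac{|Gy|^2-v\langle G^2\rangle}{\langle KG^2\rangle}\,\langle\hat\Sigma\Pi^2\rangle+v\,\langle\hat\Sigma X^\top G^2X\rangle. \tag{4.1}$$

**Theorem 4.1.** *Under (A1)–(A3), for every $n'\ge1$ and every $0<\eta\le1$,*
$$\mathbb P\Big(\sup_{\lambda\in\Lambda}\big|\hat R(\lambda;\sigma^2)-R(\lambda)\big|>\eta\Big)\le C(\eta\sqrt n)^{-q}.$$
*With probability at least $1-Cn^{-q/2}$, we also have $\sup_\Lambda|\hat R(\lambda;v)-\hat R(\lambda;\sigma^2)|\le C|v-\sigma^2|$ for all $v$.*

*If $\theta$ is in the range of $\Sigma$ and $\gamma\le1-1/C_0$, the first bound remains true with $\sigma^2$ replaced by $\|(I-XX^+)y\|^2/(n-\operatorname{rank}X)$.*

*Proof.* The fraction in (4.1) is unchanged when $G$ is replaced by $\tilde G$. By (3.1) and (3.3), at $v=\sigma^2$ it is $\simeq\bar\tau$. The two traces in (4.1) are
$$\langle\hat\Sigma\Pi^2\rangle=\langle WE\Sigma E^\top\rangle,\qquad \langle\hat\Sigma X^\top G^2X\rangle=s^2\langle W\Sigma F^\top F\Sigma\rangle .$$
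Lemma 3.2 replaces $W$ by $I$ in each. Theorem 3.1 then gives the first claim.

The function $\hat R$ is affine in $v$. Its slope is $\simeq$ a bounded deterministic function, which gives the second claim.

In the last case $(I-XX^+)y=(I-XX^+)\epsilon$, and the projection has rank at least $n/C_0$. By Lemma 3.1(c), the residual variance is $\simeq\sigma^2$. □

A minimizer of $\hat R$ has risk within $2\sup_\Lambda|\hat R-R|$ of $\min_\Lambda R$, so these bounds also control tuning. When $\Sigma=I$ is known, one may take $\hat\Sigma=I$. Then (4.1) is the estimator (4.9)–(4.10) of [Luo24].

*Remark 1.* Theorem 4.1 allows singular $\Sigma$ when $\|S\|\le C_0$ and $\lambda_-\ge1/C_0$. The part of $\theta$ in $\ker\Sigma$ then acts as noise from unobserved features, with the same dependence across samples as $X$. With $\sigma=0$, this includes the matched-noise model of [AZP24], and $R$ includes the irreducible error. Given one test row $x_0$ and training rows $x_i$, the estimator is
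$$\hat R(\lambda;0)=\frac{\|\Pi x_0\|^2}{\frac1n\sum_i\|\Pi x_i\|^2}\cdot\frac1n\|y-X\hat\beta_\lambda\|^2 .$$
It uses neither the sample correlation nor the feature covariance.

### 4.2 Estimators for $\sigma^2$

The estimating equations of [Luo24] rely on $\tau_\lambda$ being constant in $\lambda$. That fails for general $\Sigma$, so we need different equations.

Assume (A1), (A2) and (A4). We apply Section 3 with $\Lambda=[1,2]$, for which (A3) then holds. Define the statistics
$$f_\lambda=\langle KG\rangle,\quad \hat\kappa_\lambda=\frac{\langle\hat\Sigma\Pi\rangle}{f_\lambda},\quad g_\lambda=\hat\kappa_\lambda\langle G\rangle,\quad P_\lambda=\hat\beta_\lambda\cdot\hat\Sigma\hat\beta_1,\quad Q_\lambda=\hat\beta_\lambda\cdot\hat\beta_1,$$
$$J_\lambda=P_\lambda+\hat\kappa_1Q_\lambda-\frac{f_\lambda}{f_1}(P_\lambda+\hat\kappa_\lambda Q_\lambda),\qquad Y_\lambda=J_\lambda+\hat\kappa_\lambda\,y\cdot Gy .$$

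At least $n/C_0$ eigenvalues of $K$ lie in $[C_0^{-2},C_0^2]$. Hence $f_\lambda$, $\gamma-f_\lambda=\langle\Pi\rangle$ and $f_1-f_2$ are all at least $c$. Put $\bar\kappa_\lambda=k/s\in[c,C]$. Lemmas 3.2 and 3.4 give
$$\hat\kappa_\lambda\simeq\kappa_\lambda\simeq\bar\kappa_\lambda,\qquad \mathbb EB=(\Sigma+\bar\kappa_\lambda)^{-1}+O(n^{-1/2}),\qquad f_\lambda\simeq\langle\Sigma(\Sigma+\bar\kappa_\lambda)^{-1}\rangle. \tag{4.2}$$
The last expression is decreasing and $C$-Lipschitz in $\bar\kappa_\lambda$, so $\bar\kappa_2-\bar\kappa_1\ge c$.

**Lemma 4.1.** *There is a bounded deterministic $\omega$ such that, with*
$$\mathcal J(x)=\theta\cdot\Sigma(\Sigma+x)^{-1}\theta-\omega\langle\Sigma(\Sigma+x)^{-1}\rangle,$$
*we have*
$$J_\lambda\simeq_m\mathcal J(\hat\kappa_\lambda),\qquad Y_\lambda\simeq_m|\theta|^2-\omega f_\lambda+\sigma^2g_\lambda. \tag{4.3}$$

*Proof.* Let $w_\lambda=Z^\top Gy$, $u_\lambda=\Sigma w_\lambda=\Sigma^{1/2}\hat\beta_\lambda$ and $d_\lambda=\theta-u_\lambda$. Hold $\epsilon$ fixed, so that $\partial_Ay=ZA\theta$. Then
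$$\partial_Au_\lambda=\Sigma BAd_\lambda-E\Sigma Aw_\lambda .$$
For $\Phi=u_\lambda u_1^\top$ this gives
$$\partial_A\Phi=\Sigma BA\,d_\lambda u_1^\top-E\Sigma A\,w_\lambda u_1^\top-u_\lambda d_1^\top A\,B_1\Sigma+u_\lambda w_1^\top A\,E_1\Sigma ,$$
where $B_1,E_1$ are evaluated at $\lambda=1$.

Take the normalized trace in Lemma 3.3. Each product $M_jM_j'^\top$ has rank at most one, and its normalized trace is at most $C(1+|\epsilon|^2)$ in absolute value. Put $b_\lambda=\theta\cdot u_\lambda$ and $P^\circ_\lambda=u_\lambda\cdot u_1$. Note that $w_\lambda\cdot u_1=u_\lambda\cdot w_1=Q_\lambda$ and $\langle E\Sigma\rangle=\kappa_\lambda f_\lambda$. We obtain
$$\mathbb E\big[f_\lambda(b_1-P^\circ_\lambda-\kappa_\lambda Q_\lambda)-f_1(b_\lambda-P^\circ_\lambda-\kappa_1Q_\lambda)\big]=O(1/n).$$

By Lemma 3.2, each of $f_\lambda,\kappa_\lambda f_\lambda,b_\lambda,P^\circ_\lambda,Q_\lambda$ is uniformly within $Cn^{-1/2}$ of its bounded mean in $L^q$. So the expression in brackets is $\simeq0$. Also $P_\lambda=u_\lambda\cdot Wu_1\simeq_mP_\lambda^\circ$. With $\omega=\mathbb Eb_1/\mathbb Ef_1$, it follows that
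$$J_\lambda\simeq_m b_\lambda-\omega f_\lambda .$$

Finally, (4.2) and Lemma 3.2 give
$$b_\lambda\simeq\theta\cdot\Sigma(\Sigma+\bar\kappa_\lambda)^{-1}\theta,\qquad y\cdot Gy\simeq\theta\cdot(\Sigma+\bar\kappa_\lambda)^{-1}\theta+\sigma^2\langle G\rangle .$$
Both claims follow, the second because $\Sigma(\Sigma+x)^{-1}+x(\Sigma+x)^{-1}=I$. □

To see when (4.3) determines $\sigma^2$, we express $f_\lambda$ and $g_\lambda$ through the spectrum of $S$. For $x>0$, let
$$\ell(x)=\langle S(S+x)^{-1}\rangle,\qquad \phi(x)=\langle(S+x)^{-1}\rangle/\ell(x).$$

**Lemma 4.2.** *There is a continuous deterministic function $\rho:[1,2]\to[c,C]$ such that*
$$f_\lambda\simeq\ell(\rho_\lambda),\qquad g_\lambda\simeq(\gamma-\ell(\rho_\lambda))\,\phi(\rho_\lambda).$$
*Moreover $\rho_2-\rho_1\ge c$ and $\phi(\rho_1)-\phi(\rho_2)\ge c$.*

*Proof.* Let $t=\mathbb E\langle\Sigma\Pi\rangle/\mathbb E\langle\Pi\rangle\in[1/C_0,C_0]$. Put $\rho_\lambda=\lambda/t$ and $V=(tS+\lambda)^{-1}$. The matrix $V$ is deterministic, and $\|VZ\|\le C$. For $\Phi=\Sigma Z^\top GVZ$, equation (3.2) gives
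$$\partial_A\Phi=-E\Sigma A\,Z^\top GVZ-\Sigma BA\,\Phi+\Phi A .$$
All these factors have bounded norm. The trace of Lemma 3.3 yields
$$\mathbb E\big[(\gamma-f_\lambda)\langle\Phi\rangle-\langle E\Sigma\rangle\langle GVS\rangle\big]=O(1/n).$$

Now $\langle\Phi\rangle=\langle VKG\rangle=\langle V\rangle-\lambda\langle GV\rangle$. Replace $f_\lambda$ and $\langle E\Sigma\rangle$ by their means, and divide by $\gamma-\mathbb Ef_\lambda\ge c$. We get
$$\langle V\rangle=\mathbb E\langle GV(tS+\lambda)\rangle+O(n^{-1/2})=\mathbb E\langle G\rangle+O(n^{-1/2}).$$
The two formulas follow from $f_\lambda=1-\lambda\langle G\rangle$ and $\hat\kappa_\lambda\simeq t(\gamma-f_\lambda)/f_\lambda$.

The function $\ell$ is decreasing and Lipschitz on $[c,C]$, so $f_1-f_2\ge c$ implies $\rho_2-\rho_1\ge c$. If $\mu_i$ are the eigenvalues of $S$, symmetrization gives
$$\phi(x)-\phi(x')=\frac{x'-x}{2n^2\ell(x)\ell(x')}\sum_{i,j}\frac{(\mu_i-\mu_j)^2}{(\mu_i+x)(\mu_j+x)(\mu_i+x')(\mu_j+x')}.$$
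For $x,x'\le C$, each summand is at least $c\big((1+\mu_i)^{-1}-(1+\mu_j)^{-1}\big)^2$. Assumption (A4) gives the last claim. □

Equation (4.3) has three unknowns: $|\theta|^2$, $\omega$ and $\sigma^2$. If $1,f_\lambda,g_\lambda$ are linearly independent, three penalties determine them. Choose $\lambda_1,\lambda_2,\lambda_3\in[1,2]$ to maximize $|\det(1,f_{\lambda_i},g_{\lambda_i})_{i\le3}|$. Solve $Y_{\lambda_i}=v_0+v_1f_{\lambda_i}+v\,g_{\lambda_i}$, and put $\tilde\sigma^2=v$.

This independence can fail, and it does for the Marchenko–Pastur law. An additional equation comes from $\mathcal J(0)=|\theta|^2-\omega\gamma$, which we reach by extrapolation. The resulting estimator is as follows.

1. Compute $\Delta=\hat\kappa_2-\hat\kappa_1$, $\Theta=2e\hat\kappa_2/\Delta$ and $\hat m=(\operatorname{Tr}\hat\Sigma)^2/\operatorname{Tr}\hat\Sigma^2$. Set $L=1+\lfloor\log\hat m/(4\log\Theta)\rfloor$.
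2. For $0\le j\le L$, put $x_j=\hat\kappa_1+j\Delta/L$. Let $\lambda^{(j)}$ be the smallest $\lambda\in[1,2]$ with $\hat\kappa_\lambda=x_j$, which exists by continuity. Set
$$J_\star=\sum_{j=0}^La_jJ_{\lambda^{(j)}},\qquad a_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$
3. Solve $Y_\lambda-J_\star=v_1(\gamma-f_\lambda)+v\,g_\lambda$ at $\lambda=1,2$, and put $\hat\sigma^2=v$.

If $\Delta\le0$ or a linear system is singular, the corresponding estimator is set to zero. Neither estimator uses $C_0$.

**Theorem 4.2.** *Assume (A1), (A2) and (A4), and let $\Lambda$ satisfy (A3).*

*(a) With probability at least $1-Cm^{-1/4}$,*
$$|\hat\sigma^2-\sigma^2|+\sup_{\lambda\in\Lambda}|\hat R(\lambda;\hat\sigma^2)-R(\lambda)|\le Cm^{-c}.$$

*(b) Suppose that, as $n\to\infty$, $\gamma\to\gamma_0$ and the spectral distribution of $S$ converges weakly to a law $\nu$. Define $\ell_\nu,\phi_\nu$ from $\nu$, and suppose that $1,\ \ell_\nu,\ (\gamma_0-\ell_\nu)\phi_\nu$ are linearly independent on $(0,\infty)$. Then for large $n$,*
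$$\tilde\sigma^2\simeq_m\sigma^2,\qquad \hat R(\lambda;\tilde\sigma^2)\simeq_mR(\lambda),$$
*with constants that also depend on $(\nu,\gamma_0)$.*

*Proof.* By Theorem 4.1, it suffices to bound the error in $\sigma^2$.

(a) We may assume $m$ is large. With probability at least $1-Cm^{-q/8}$, all the random errors in (4.2), (4.3) and Lemma 4.2 are at most $m^{-3/8}$. Work on this event.

Then $\Delta\ge c$ and $2e\le\Theta\le C$. Since $\Sigma$ is well conditioned, $cm\le\hat m\le Cm$. Hence $L\ge c\log m$, and
$$\sum_j|a_j|\le\Big(\frac{\hat\kappa_2L}{\Delta}\Big)^L\frac{2^L}{L!}\le\Theta^L\le Cm^{1/4}.$$

Partial fractions give
$$\sum_ja_j\frac{t}{t+x_j}=1-\prod_j\frac{x_j}{t+x_j}.$$
At every eigenvalue $t\ge1/C_0$ of $\Sigma$, the product is at most $(1-c)^L$. Therefore
$$|J_\star-\mathcal J(0)|\le Cm^{1/4}m^{-3/8}+C(1-c)^L\le Cm^{-c}.$$

By (4.3), the pair $(v_1,v)=(\omega,\sigma^2)$ satisfies the system in step 3 up to $Cm^{-c}$. That system has bounded coefficients. By Lemma 4.2, its determinant is
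$$(\gamma-f_1)(\gamma-f_2)\big(\phi(\rho_2)-\phi(\rho_1)\big)+O(m^{-3/8}),$$
which is at least $c$ in absolute value. This proves (a).

(b) The three limiting functions are real analytic, so they are independent on every interval. Their maximal determinant over triples in $[x,x+c]$ is thus positive and continuous in $x$. It is bounded below for $x\in[c,C]$.

The functions $\ell,\phi$ converge uniformly on compact subsets of $(0,\infty)$, and the range of $\rho$ contains such an interval. By Lemma 4.2, the determinant defining $\tilde\sigma^2$ is bounded below with probability at least $1-Cn^{-q/2}$. Cramer's rule and (4.3) finish the proof. □

*Remark 2.* The condition in (b) fails only if $\phi_\nu=(v_0+v_1\ell_\nu)/(\gamma_0-\ell_\nu)$ for some constants $v_0,v_1$. The models used for Theorem 2.1(c) have $m\asymp n'$, and $S^{-1}$ is Wishart with aspect ratio $b=1/(4\gamma)$. The Marchenko–Pastur equation gives $\phi_\nu=1-b+b\ell_\nu$ for them, so they satisfy the condition. The rate $m^{-1/2}$ in (b) therefore cannot be improved in general.

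### 4.3 Potential improvements

We have not optimized the exponent in Theorem 4.2(a), and we prove no matching lower bound for the exceptional spectra. The results require bounded $\Sigma$, so they exclude diverging factor strengths. They also concern only the ridge penalty.

## A Proofs

This appendix proves Theorem 2.1. Each construction is a mixture of models that lie in $\mathcal M$ with probability $1-o(1)$. A lower bound for the mixture therefore gives one for some member of $\mathcal M$.

### A.1 Proof of Theorem 2.1(a) and (b)

Let half of the $\min(n,p)$ nonzero eigenvalues of $S$ equal $1$ and the rest equal $16$, up to rounding. Let $\Sigma_0$ have $\lfloor p/2\rfloor$ eigenvalues $1/2$, as many equal to $3/2$, and any remaining one equal to $1$. Put $\Sigma=V^\top\Sigma_0V$ for an independent Haar matrix $V$. Let $y=X\beta+\epsilon$, with $\beta$ and $\epsilon$ independent standard Gaussian vectors.

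These data have two descriptions.

- Given $(V,\beta)$, they follow a model with covariance $\Sigma$. Its risk is $R'=|\Sigma^{1/2}(\beta-\hat\beta_1)|^2$.
- The matrix $X=(ZV^\top)\Sigma_0^{1/2}V$ is itself right-rotationally invariant, since $ZV^\top$ is independent of $V$. Given $(K,\beta)$, the data follow a model with covariance $I$. Its risk is $R''=|\beta-\hat\beta_1|^2$.

The nonzero eigenvalues of $K$ split between $[1/2,3/2]$ and $[8,24]$. So (A1) and (A4) hold in both descriptions.

Given $(X,V,y)$, we have $\beta-\hat\beta_1\sim\mathsf N(0,\Pi)$, with $\Pi$ evaluated at $\lambda=1$. Thus $R''-R'=\langle(I-\Sigma)\Pi\rangle+o_P(1)$. Since $\langle\Pi\rangle=\langle E\rangle$ and $\langle\Sigma\Pi\rangle=\langle E\Sigma\rangle$, Lemmas 3.2 and 3.4 give
$$R''-R'=\bar\kappa_1\frac{\lfloor p/2\rfloor}{2n}\Big(\frac1{\bar\kappa_1+1/2}-\frac1{\bar\kappa_1+3/2}\Big)+o_P(1),\qquad \bar\kappa_1\in[c,C].$$
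The gap is bounded below. Any $\hat R(X,y)$ is therefore at distance at least $c$ from one of the two risks with probability $1-o(1)$. This proves (a).

For (b), use the same construction with $\Sigma=I$, and any admissible $X_{\sf new}$. Given all the data, $R(1)$ is a sum of $p$ independent $\chi_1^2$ variables with weights in $[1/(17n),1/n]$. By the Berry–Esseen theorem, every interval of length $2c/\sqrt n$ has conditional probability at most $1/2$ when $c$ is small. □

### A.2 Proof of Theorem 2.1(c)

Write $\mathcal W_d(N,\Psi)$ for the Wishart law in dimension $d$, with $N$ degrees of freedom and scale $\Psi$. Put $N=4p$ and $\delta=1/\sqrt{n'}$.

**Step 1: two mixtures.** Let $T\in\mathbb R^{p\times p}$ have density proportional to $|\det T|^{N-p}e^{-N\|T\|_F^2/2}$. Then $\Sigma=T^\top T\sim\mathcal W_p(N,I/N)$, and $T\Sigma^{-1/2}$ is Haar distributed and independent of $\Sigma$. Split $T$ into its first $n$ rows $T_1$ and the remaining rows $T_2$.

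Take an independent $\Gamma\sim\mathcal W_n(N,I/N)$, and put $Z=\Gamma^{-1/2}T_1\Sigma^{-1/2}$. Then $S=\Gamma^{-1}$ and $X=\Gamma^{-1/2}T_1$. Given $\Sigma$, let the test rows be independent $\mathsf N(0,\Sigma/n)$ vectors.

Take independent standard Gaussian vectors $\beta_0,\theta_0,\epsilon_0$, and an independent $\varsigma=N/\chi^2_{2N-n+1}$. Define
$$\begin{aligned}\mathbb P_1:&\quad\theta=\Sigma^{1/2}\beta_0+\sqrt\delta\,\theta_0,&\epsilon&=\epsilon_0,\\ \mathbb P_0:&\quad\theta=\sqrt{1+\delta\varsigma}\;\Sigma^{1/2}\beta_0,&\epsilon&=\sqrt{1+\delta\varsigma}\;\epsilon_0 .\end{aligned}$$

Condition on $\Sigma,\Gamma,\theta,\varsigma$ and $Z_{\sf new}Z_{\sf new}^\top$. Normalizing $\operatorname{Tr}W=p$ changes scales by $1+O_P(n^{-1/2})$. With probability $1-o(1)$, the eigenvalues of $\Sigma$ and $\Gamma$ lie in $[1/5,3]$ and those of $\Gamma$ have variance at least $c$. The resulting model is then in $\mathcal M$.

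Also $|\hat\beta_\lambda|\le\|X\||y|/\lambda$. Hence, up to an error $O_P(n^{-1/2}+\lambda^{-1})$,
$$\frac{R(\lambda)}\gamma=1+\delta\ \text{ under }\mathbb P_1,\qquad \frac{R(\lambda)}\gamma=1+\frac{\delta N}{2N-n}\ \text{ under }\mathbb P_0. \tag{A.1}$$
These values differ by at least $3\delta/7$.

**Step 2: reduction by conjugacy.** Let $\mathsf P$ project onto $\ker X=\ker T_1$. Then
$$|\det T|^2=\det(T_1T_1^\top)\det(T_2\mathsf PT_2^\top).$$
So $T_2$ is independent of $\Gamma$ given $X$. Also, $T_1$ has density proportional to $\det(T_1T_1^\top)^{(N-p)/2}e^{-N\|T_1\|_F^2/2}$.

The likelihood of $\Gamma$ given $X$ is therefore proportional to $(\det\Gamma)^{N/2}e^{-N\operatorname{Tr}(\Gamma K)/2}$. With $\Psi=N(I+K)$, Bayes' formula shows that
$$\Gamma'=\Psi^{1/2}\Gamma\Psi^{1/2}\sim\mathcal W_n(2N,I),$$
independently of $(X,T_2)$.

Since $\Sigma=X^\top\Gamma X+T_2^\top T_2$, we may generate the test rows as
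$$n^{-1/2}\big(X^\top\Psi^{-1/2}\xi_j+T_2^\top\zeta_j\big).$$
Here the $\xi_j$ are independent $\mathsf N(0,\Gamma')$ vectors given $\Gamma'$, and the $\zeta_j$ are independent standard Gaussian vectors. Put $\Xi=(\xi_1,\dots,\xi_{n'})$ and $z=(I+K)^{-1/2}y$.

For an independent standard Gaussian vector $\mathsf g'$, we have $z=\sqrt{1+\delta\varsigma}\,\mathsf g'$ under $\mathbb P_0$. Under $\mathbb P_1$ we have $z=\sqrt{\delta N}u+\mathsf g'$, where $u=\Psi^{-1/2}Z\theta_0$ is $\mathsf N(0,\Gamma'^{-1})$ given $(\Gamma,T)$. Under both mixtures, $(z,\Xi)$ is independent of $(X,T_2,\zeta)$, and the latter has the same law. It thus suffices to compare the two laws of $(z,\Xi)$.

By normal–Wishart conjugacy, $u\overset d=\sqrt{\varsigma/N}\,\mathsf g$ with $\mathsf g$ standard Gaussian, and
$$\Gamma'\mid u\sim\mathcal W_n\big(2N+1,(I+uu^\top)^{-1}\big).$$
Under $\mathbb P_1$ we can therefore take
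$$u=\sqrt{\varsigma/N}\,\mathsf g,\qquad z=\sqrt{\delta\varsigma}\,\mathsf g+\mathsf g',\qquad \Xi=\Xi_0\Omega^{1/2}.$$
Given $u$, the columns of $\Xi_0$ are independent $\mathsf N(0,(I+uu^\top)^{-1})$ vectors. The matrix $\Omega\sim\mathcal W_{n'}(2N+1,I)$ is independent of everything else. Under $\mathbb P_0$, the pair $(z,\Xi)$ has the product of these two marginal laws.

**Step 3: the information bound.** Condition on $\varsigma\le1$. This changes the joint law, and the product of its marginals, by $o(1)$ in total variation. The Kullback–Leibler divergence between the two is the mutual information $I(z;\Xi)$, which is at most $I((z,\varsigma);\Xi_0)$.

This in turn is at most the mean divergence of the law of $\Xi_0$ given $(z,\varsigma)$ from the standard Gaussian law. Bound that divergence by the logarithm of the second moment of the likelihood ratio, and apply Jensen's inequality. A Gaussian integral gives
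$$I(z;\Xi)\le\log\mathbb E\Big(1-\frac{(u_1^\top u_2)^2}{(1+\|u_1\|^2)(1+\|u_2\|^2)}\Big)^{-n'/2}\le\log\mathbb E\,(\sin^2\vartheta)^{-n'}.$$
Here $u_1,u_2$ are independent draws of $u$ given $(z,\varsigma)$, and $\vartheta$ is the angle between them.

Given $\varsigma$, the coordinates of $(u_1,u_2)$ form independent Gaussian pairs with correlation $\varrho=\delta\varsigma/(1+\delta\varsigma)$. Consequently,
$$\frac1{\sin^2\vartheta}\overset d=1+\frac{(\varrho'\chi_n+\mathsf h)^2}{\chi^2_{n-1}},\qquad \varrho'^2=\frac{\varrho^2}{1-\varrho^2}\le\frac1{n'},$$
where $\chi_n$, $\chi_{n-1}$ and $\mathsf h\sim\mathsf N(0,1)$ are independent.

Suppose $n'\le n/16$. Then $\mathbb E\chi_{n-1}^{-2j}\le(2/n)^j$ for $j\le n'$. Expanding the power gives, for large $n$,
$$\mathbb E(\sin^2\vartheta)^{-n'}\le\mathbb E\exp\Big(\frac{2n'}n(\varrho'\chi_n+\mathsf h)^2\Big)\le\mathbb Ee^{4\chi_n^2/n}\;\mathbb Ee^{\mathsf h^2/4}\le e^5 .$$
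By the Bretagnolle–Huber inequality [Tsy09, Lemma 2.6], the two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least $e^{-5}/2-o(1)$.

**Step 4: conclusion.** Take $c$ small. Then $n'\le cn$ and $\lambda\ge\sqrt{n'}/c$ make each error in (A.1) at most $\delta/10$, except with probability $e^{-5}/10$.

Suppose that $|\hat R-R(\lambda)|<\gamma\delta/10$ with probability at least $1-e^{-5}/20$ in every model of $\mathcal M$. Thresholding $\hat R/\gamma$ at the midpoint of the two values in (A.1) gives a test with total error at most $0.3e^{-5}+o(1)$. This contradicts Step 3 and proves (c). □
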